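\documentclass[letterpaper,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\indep{\perp\!\!\!\!\perp}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\lift}[1]{\langle #1\rangle}

\begin{document}

\title{A threshold theorem for causal explanation:\\ Operational theories that pass one noisy test without fine-tuning\\ contain quantum theory in the limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical causal models cannot account for Bell-inequality violations without fine-tuning, whereas quantum causal models can. We ask how much of quantum theory is forced on us by the demand for explanations that are not fine-tuned. We consider all operational probabilistic theories in which devices can be reproduced independently and wired together freely, classical control is reliable, and there is no signalling from the future. We exhibit one finite experiment, a list of Boolean checks on its outcomes that quantum theory passes with certainty, and a universal constant $\delta_0>0$ with the following property. A theory can explain, without fine-tuning, some data that have the independences of the experiment and a total failure probability below $\delta_0$ if and only if it contains finite-dimensional complex quantum theory to arbitrary accuracy. The explanation may use any finite acyclic causal structure. A single linear inequality therefore separates quantum theory, by a fixed margin, from every such theory that cannot approximate all quantum correlations. Moreover, independent copies of any devices that pass the test can simulate every quantum circuit with polylogarithmic overhead. This is a fault-tolerance threshold theorem that does not presuppose quantum mechanics. We prove that $\delta_0$ exists but do not evaluate it.
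\end{abstract}

\maketitle

\section{Introduction}

Refuting a theory is usually much easier than identifying its successor. The drift of Mercury's perihelion counted against Newtonian gravity, but it did not by itself dictate general relativity, since many modified force laws could be fitted to it. This is what one should expect. An experiment supplies finitely many numbers with finite precision, while a theory makes infinitely many exact claims. In this article, we show that quantum theory is to a large extent an exception.

Our starting point is the version of Bell's theorem~\cite{Bell} due to Wood and Spekkens~\cite{WS}. They allow any acyclic causal structure, and ask only that the observed statistical independences follow from that structure, with no help from special values of the parameters. No classical model of a Bell-inequality violation meets this requirement of \emph{no fine-tuning}. The conclusion has since been extended to many parties and to contextuality~\cite{Cav,PC}, although some other nonclassical correlations escape it~\cite{KPC}. Wood and Spekkens suggested keeping the requirement and replacing classical probability by quantum theory. Causal models can now be formulated in quantum theory, and indeed in any operational probabilistic theory~\cite{HLP,Fritz,CS}.

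This leaves open whether the replacement has to be quantum theory. Bell experiments cannot settle the matter, because a theory of nonsignalling boxes explains them equally well. Experiments with several sources do better. Entanglement swapping defeats the theory of boxes~\cite{SB,WC} and quantum theory over the reals~\cite{Renou}. Weilenmann and Colbeck~\cite{WC} proposed that quantum theory might be singled out in this manner, and Dmello and Gross~\cite{DG} classified theories whose Bell violations survive repeated swapping.

Two recent works come closest to ours. Dmello, Xu, Renou and Gross~\cite{DXRG} characterize finite-dimensional quantum theory by a finite set of correlations together with their stability under any number of teleportation steps, which amounts to an infinite hierarchy of tests. Ref.~\cite{QTC} reduces this to one experiment on a given network with seven laboratories. Using the principle of information causality, it shows that a theory reproducing the quantum predictions \emph{exactly} must contain systems that behave as qubits. The idea that correlations can certify the presence of quantum theory as a whole is due to these works.

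No experiment is exact, however, and a continuity argument does not remove the difficulty. If agreement to within $\delta$ certifies each gate to within $O(\delta)$, then one learns nothing about circuits with many more than $1/\delta$ gates. It would remain possible that, however good the data, some rival theory fits them and yet falls far short of quantum theory at a larger scale.

We show that this is not so. We consider theories in which devices can be reproduced independently and composed freely under reliable classical control, and in which later choices do not affect earlier outcomes. We describe one experiment and a linear function $\delta$ of its statistics, the total probability of failing a list of checks. Our main result, Theorem~\ref{thm:main}, provides a constant $\delta_0>0$ that is the same for all such theories. Suppose that a theory explains, without fine-tuning, data that have the independences of the experiment and satisfy $\delta<\delta_0$. Then it contains systems whose states, transformations and measurements are those of quantum theory to \emph{any} desired accuracy. The converse also holds. We assume neither information causality, nor local tomography, nor finite dimension, nor a particular causal structure. The checks mention no quantum probabilities: they are Boolean conditions that should rarely fail.

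The result also bears on quantum computation. Aaronson~\cite{Aaronson} asked sceptics for a criterion separating the quantum phenomena already observed from those needed for large-scale factoring. The usual threshold theorem~\cite{ABO,Kitaev,AGP} cannot exclude such a criterion, since it takes quantum mechanics for granted. Theorem~\ref{thm:comp} shows that, within our class of theories, independent copies of any devices that pass our test form a scalable quantum computer.

The proof has three steps. First, no fine-tuning reduces an arbitrary causal explanation to one with the intended layout. Second, the checks force a certain joint measurement to act, up to $O(\delta)$, as a linear combination of separate measurements. In quantum theory this is the identity behind wire cutting~\cite{Peng}. Here we derive it from no-signalling among the shares of an error-correcting code, and it determines how the devices behave in circuits that were never tested. Third, we use the devices to build a new realization of the same experiment with error $O(\delta^2)$, and iterate. Along the way we borrow the rewiring of copies from the inflation technique~\cite{Inflation}, twirling~\cite{BDSW}, gate teleportation~\cite{Shor,GC}, and one level of standard fault-tolerant encoding~\cite{ABO}.

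\section{Causal models in a general theory}
\label{sec:framework}

\subsection{Theories}

We use the framework of Chiribella, D'Ariano and Perinotti~\cite{CDP}. A \textbf{theory} $\T$ specifies \emph{systems}, including a trivial one, and \emph{tests}. A test from a system $A$ to a system $B$ is a finite family $(f_a)$ of \emph{events}, labelled by outcomes. A \emph{state} is a one-outcome test with trivial input, and an \emph{effect} is an event with trivial output. Throughout, we assume the following.

\begin{enumerate}
\item[(T1)] Tests can be wired into any finite acyclic circuit with matching systems, and the result is a test. (Formally, events form a symmetric monoidal category.) A test may occur any number of times, it may be chosen according to earlier outcomes, and outcomes may be merged.
\item[(T2)] The tests with trivial input and output are the finite probability distributions. Probabilities multiply for disconnected circuits and add when outcomes are merged.
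\item[(T3)] Each system has exactly one one-outcome test $u$ with trivial output, called \emph{discarding}. Thus $\sum_a uf_a=u$ for every test, which expresses the absence of signalling from the future.
\item[(T4)] Some system has two perfectly distinguishable states, so that classical data can be stored and sent.
\item[(T5)] If an event $\rho$ with trivial input has probability $u\rho>0$, then $\rho/(u\rho)$ is a state. That is, a heralded preparation may be repeated until it succeeds.
\end{enumerate}

Classical probability, real and complex quantum theory, and the theory of nonsignalling boxes are all examples.

A \emph{process} is a real linear combination of events with the same input and output. Two processes are identified if they give the same number in every closed circuit. To measure their size, let $w(f)$ be the supremum of $uf\rho$ over states $\rho$, for an event $f$, and put
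\begin{equation}
\|f\|=\inf\Big\{\sum_i|c_i|\,w(f_i)\;:\;f=\sum_i c_if_i,\ f_i\text{ events}\Big\}
\end{equation}
for a process $f$. For any event $\rho$ with trivial input we have $uf\rho\le w(f)\,u\rho$, by (T5) if $u\rho>0$ and by (T3) otherwise. Hence $w(gf)\le w(g)w(f)$. Discarding the spectator system shows that $w(f\otimes\id)\le w(f)$. It follows that
\begin{equation}\label{eq:submult}
\|gf\|\le\|g\|\,\|f\|,\qquad \|f\otimes g\|\le\|f\|\,\|g\|.
\end{equation}
Events have norm at most one, and the norm of a number is its absolute value. Processes that are close in norm are therefore hard to distinguish by any means available in $\T$. We use this norm because Eq.~\eqref{eq:submult} makes two small errors together quadratically small.

\subsection{Fine-tuning}

A \textbf{causal model in $\T$} consists of a finite directed acyclic graph (DAG), a system for each edge, and a test at each node from its incoming to its outgoing systems~\cite{HLP,Fritz}. The outcomes at the \emph{observed} nodes are the observed variables. The remaining, \emph{latent}, nodes have one outcome each. The circuit defines a distribution over the observed variables.

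The model is \textbf{faithful}, or not fine-tuned, if every conditional independence among the observed variables corresponds to a d-separation in the DAG~\cite{WS,HLP}. When faithfulness serves as a hypothesis, we shall use only the following consequence, in which a node counts as its own ancestor:
\begin{quote}
Two observed variables that are statistically independent have no common ancestor.
\end{quote}

\subsection{What it means to contain quantum theory}

Let $P$ range over the Pauli matrices $I,X,Y,Z$. A \textbf{frame} in $\T$ is a system $Q$, four processes $s_P$ from the trivial system to $Q$, and four processes $d_P$ from $Q$ to the trivial system, such that
\begin{equation}\label{eq:frame}
d_Ps_{P'}=\begin{cases}1&P=P',\\0&P\ne P',\end{cases}\qquad d_I=u.
\end{equation}
For an ordinary qubit one takes $s_P=P/2$ and $d_P=\tr(P\,\cdot)$. We extend the notation to strings of Pauli matrices by tensor products.

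A frame translates in both directions between quantum theory and $\T$. For a Hermiticity-preserving linear map $\Lambda$ from $n$ to $m$ qubits, and a process $f$ from $Q^{\otimes n}$ to $Q^{\otimes m}$, define
\begin{equation}
\lift{\Lambda}=2^{-n}\sum_{P,P'}\tr[P\Lambda(P')]\;s_Pd_{P'},\qquad
[f](\rho)=2^{-m}\sum_{P,P'}(d_Pfs_{P'})\tr(P'\rho)\,P.
\end{equation}
By Eq.~\eqref{eq:frame}, the linear map $\Lambda\mapsto\lift{\Lambda}$ preserves sequential and parallel composition, fixes numbers, and sends the trace to $u$. Furthermore,
\begin{equation}\label{eq:sandwich}
[\lift{\Lambda}]=\Lambda,\qquad [f\otimes\id_Q]=[f]\otimes\id,\qquad
\lift{\Lambda'}\,f\,\lift{\Lambda}=\lift{\Lambda'[f]\Lambda}.
\end{equation}
So far this is only linear algebra. The physical question is whether the tests of $\T$ correspond to the quantum \emph{instruments}, the families of completely positive maps whose sum preserves the trace.

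\begin{definition}\label{def:contain}
A theory $\T$ contains quantum theory in the limit if it has a sequence of frames, indexed by $t$, such that the following hold for every $n$, $m$ and finite outcome set.
\begin{enumerate}
\item[(a)] For every instrument $(\Lambda_a)$ from $n$ to $m$ qubits, there are tests $(f^t_a)$ of $\T$ with $\|f_a^t-\lift{\Lambda_a}_t\|\to0$.
\item[(b)] The distance from $([f_a]_t)$ to the set of instruments tends to zero, uniformly over all tests $(f_a)$ of $\T$ from $Q_t^{\otimes n}$ to $Q_t^{\otimes m}$.
\end{enumerate}
\end{definition}

Condition (a) says that everything quantum can be done to the encoded qubits. Condition (b) says that nothing else can, even with the help of the other systems of $\T$.

\section{The experiment}
\label{sec:experiment}

\subsection{The layout}

There are ten \emph{links}, labelled by $j$. Each consists of seven pairs of \emph{stations}, labelled by $i$, and each pair has a left and a right member. A \emph{left source} serves all 70 left stations, a \emph{right source} serves all 70 right stations, and each pair has a \emph{small source} of its own. Station $\alpha$ receives a setting $x_\alpha\in\{X,Y,Z,\mathsf B\}$ and returns an outcome $a_\alpha\in K=\mathbb Z_2^2$.

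A \textbf{network model} in $\T$ assigns a state to each source, with one subsystem for each station served, and a test to each station and setting. If the settings are chosen independently, any network model, however noisy, yields
\begin{equation}\label{eq:indep}
(x_\alpha\indep x_\beta)\ \text{ and }\ (x_\alpha\indep a_\beta)\ \text{ for }\alpha\ne\beta,\qquad
(a_\alpha\indep a_\beta)\ \text{ if $\alpha,\beta$ share no source.}
\end{equation}

\subsection{The quantum strategy}

For $k\in K$ put $\sigma_k=X^{k_1}Z^{k_2}$, and define signs $\chi_k(P)$ by $\sigma_kP\sigma_k^\dagger=\chi_k(P)P$. The four functions $k\mapsto\chi_k(P)$ are the characters of $K$. Let $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$. The Bell basis $\ket{\Phi_k}=(I\otimes\sigma_k)\ket\Phi$ satisfies
\begin{equation}\label{eq:bell}
\proj{\Phi_k}=\frac14\sum_P\chi_k(P)\,P\otimes P^T.
\end{equation}
Thus a Bell measurement with outcome $k$ assigns the value $\chi_k(P)$ to $P\otimes P^T=P^T\otimes P$.

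We identify the seven values of $i$ with the points of the Fano plane. In the Steane code~\cite{Steane}, for every line $\ell$ of the plane, the products of $X$ and of $Z$ over the three points of $\ell$ act as the logical $X$ and $Z$. The product of $Y$ over $\ell$ then acts as the logical $-Y$. In all three cases, the product of $P$ over any line acts as the logical $P^T$.

The left and right sources prepare the ten-qubit states
\begin{equation}
\ket{\mathrm{GHZ}}=\frac{\ket0^{\otimes10}+\ket1^{\otimes10}}{\sqrt2}
\qquad\text{and}\qquad \ket\Gamma_{1\dots6}\otimes\ket W_{7\dots10},
\end{equation}
respectively, where
\begin{equation}
\ket\Gamma=G_{56}\ket\Phi_{12}\ket\Phi_{35}\ket\Phi_{46},\qquad G=\mathrm{CNOT}\,(H\otimes I),\qquad
\ket W=\tfrac12(\ket{1000}+\ket{0100}+\ket{0010}+\ket{0001}).
\end{equation}
Each of the two sources encodes its $j$th qubit in the Steane code and sends the seven shares to its seven stations in link $j$. We call these seven subsystems a \emph{block}. Each small source prepares $\ket\Phi$.

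On setting $\mathsf B$, a station measures its two qubits in the Bell basis. On setting $P\in\{X,Y,Z\}$, a left station measures $P^T$ on its share, and a right station measures $P$. The station then reports a $k$ for which $\chi_k(P)$ is the sign obtained.

\subsection{The checks}

Within one link, write $a_i$ and $b_i$ for the left and right outcomes. If all seven left stations have setting $P$, we call $\prod_{i\in\ell}\chi_{a_i}(P)$ the \emph{$P$-reading} of the left block along $\ell$, and similarly on the right. When no line is mentioned, a fixed line $\ell_0$ is meant. Each check prescribes the settings of some stations and imposes a condition on their outcomes.

\begin{enumerate}
\item[(C1)] Choose a link and $P\in\{X,Y,Z\}$, and give each of the seven pairs either the settings $(\mathsf B,\mathsf B)$ or the settings $(P,P)$. The product $\prod_{i\in\ell}\chi_{a_i+b_i}(P)$ must be the same for all lines $\ell$.
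\item[(C2)] Choose a block and $P\in\{X,Y,Z\}$. The $P$-reading must be the same along all lines.
\item[(C3)] Choose a stabilizer $\pm P_1\otimes\dots\otimes P_{10}$ of $\ket{\mathrm{GHZ}}$. The product of the $P_j$-readings of the left blocks with $P_j\ne I$ must equal the sign $\pm$. The same is required of the stabilizers of $\ket\Gamma$ on right blocks 1 to 6.
\item[(C4)] If right blocks 7 to 10 are all read in $Z$, exactly one reading must be $-1$. If two of them are read in $Z$ and the other two in the same $P\in\{X,Y\}$, the $P$-readings must agree whenever both $Z$-readings are $+1$.
\end{enumerate}

Every choice in this list counts as a separate check. Conditions like (C4) are used to verify $W$ states with trusted devices~\cite{Liu}. The \textbf{error} of a distribution, or of a network model, is
\begin{equation}
\delta=\sum_{\text{checks}}\Pr(\text{the check fails}\mid\text{its prescribed settings}).
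\end{equation}

The quantum strategy has $\delta=0$. Along any line, a left $P$-reading measures the logical $P$ and a right $P$-reading measures the logical $P^T$. This gives (C2). It also gives (C3) and (C4), where the transpose is immaterial because $\ket\Gamma$ and $\ket W$ are real. For (C1), note that $\chi_{a_i+b_i}(P)$ is the value of $P^T\otimes P$ on the two shares for either choice of settings, since the small source has $P\otimes P^T=1$. The product over any line is therefore the value of the logical $P\otimes P^T$.

\section{Applying no fine-tuning to the experiment}

A rival explanation need not respect the layout just described. We first show, by extending the reasoning of Ref.~\cite{WS}, that a faithful one effectively does.

\begin{lemma}\label{lem:network}
Let $p$ be a distribution over the settings and outcomes that gives every list of settings positive probability and satisfies Eq.~\eqref{eq:indep}. If $p$ has a faithful causal model in $\T$, then some network model in $\T$ reproduces $p(a|x)$.
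\end{lemma}

\begin{proof}
For a node $v$, let $N(v)$ be the set of stations $\alpha$ such that $v$ is an ancestor of $x_\alpha$ or $a_\alpha$. If $v\to v'$ is an edge, then $N(v')\subseteq N(v)$. By (T3), we may delete the nodes with $N(v)$ empty and discard the systems that were sent to them.

Suppose that $|N(v)|\ge2$. By faithfulness and the first two relations of Eq.~\eqref{eq:indep}, $v$ is not an ancestor of any setting. It is therefore an ancestor of $a_\alpha$ for every $\alpha\in N(v)$, and by the third relation any two stations in $N(v)$ share a source. A left station shares a source with only one right station, and vice versa. Hence $N(v)$ consists only of left stations, or only of right stations, or is one of the 70 pairs. In each case exactly one source serves all of $N(v)$, and we assign $v$ to that source. If $N(v)=\{\alpha\}$, we assign $v$ to station $\alpha$.

Every parent of a node assigned to a source is assigned to the same source. These nodes thus form a circuit without inputs, and its outputs go only to stations that the source serves. If the circuit includes an observed node $a_\alpha$, we record its outcome in a classical system and send this to station $\alpha$, which belongs to $N(a_\alpha)$. In this way each source becomes a state.

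There are no edges between nodes of different stations. All ancestors of $x_\alpha$ are assigned to $\alpha$, and they form a circuit without inputs. If $a_\alpha$ is among them, we again record it in a classical system. By (T5), the event of this circuit for a given value of $x_\alpha$ equals $p(x_\alpha)$ times a state. On that setting, let station $\alpha$ prepare this state, run its remaining nodes and report $a_\alpha$. Then $p(a,x)$ is $\prod_\alpha p(x_\alpha)$ times the probability given by the network model so defined.
\end{proof}

\section{What the checks imply about the devices}
\label{sec:devices}

Fix a network model in $\T$ with error at most $\delta\le1$. Let $\omega_L$ and $\omega_R$ be the states of its left and right sources, and let $U_j$ and $V_j$ be their $j$th blocks. Nothing is known about the nature of these systems. The constants implicit in $O(\cdot)$ below never depend on the theory or on the model.

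\subsection{Cutting a link}

We define three kinds of test from the devices. The \emph{link test} $(B_j^k)_{k\in K}$ acts on $U_j\otimes V_j$. It prepares the seven small sources of link $j$, runs all fourteen stations on setting $\mathsf B$, and returns $k=\sum_{i\in\ell_0}(a_i+b_i)$.

The \emph{left reading test} for $P$ acts on $U_j$ alone. It prepares the small sources, discards their right halves, runs the left stations on setting $P$, and returns the reading. Let $L_j^P$ be its effect for $+1$ minus its effect for $-1$, so that the two effects are $(u\pm L_j^P)/2$. The \emph{right reading test} and $R_j^P$ are defined on $V_j$ in the same way. We put $L_j^I=u$ and $R_j^I=u$.

The checks force an analogue of Eq.~\eqref{eq:bell}, and they do so with all the other blocks left open to arbitrary later use.

\begin{lemma}\label{lem:cut}
Let $\Delta_j^k=B_j^k-\frac14\sum_P\chi_k(P)\,L_j^P\otimes R_j^P$. Then
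\[
\|(\Delta_j^k\otimes\id)(\omega_L\otimes\omega_R)\|\le23\,\delta,
\]
where $\id$ acts on the other eighteen blocks.
\end{lemma}

\begin{proof}
Fix $j$ and $P\ne I$. A pair of stations can be operated in three \emph{modes}. In mode $\mathsf B$ or mode $P$, the two stations share a copy of their small source and both have that setting. In mode $P^*$, both have setting $P$, but each uses its own copy of the small source, whose other half is discarded.

A list $\mu$ of seven modes defines a test on $U_j\otimes V_j$. Let $E(\mu,\ell)$ be the sum of its effects weighted by the sign $\prod_{i\in\ell}\chi_{a_i+b_i}(P)$. We make two observations.

First, if $i\notin\ell$, then $E(\mu,\ell)$ does not depend on $\mu_i$. The outcomes of pair $i$ are summed over, so by (T3) that pair merely discards its inputs.

Second, if $\mu\in\{\mathsf B,P\}^7$ or $\mu\in\{P,P^*\}^7$, then for any two lines,
\begin{equation}\label{eq:lines}
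\big\|\big((E(\mu,\ell)-E(\mu,\ell'))\otimes\id\big)(\omega_L\otimes\omega_R)\big\|\le2\delta.
\end{equation}
Indeed, $E(\mu,\ell)-E(\mu,\ell')=2(E_{+-}-E_{-+})$, where $E_{+-}$ and $E_{-+}$ are the effects for the two ways in which the signs can disagree. It suffices to show that their total probability on $\omega_L\otimes\omega_R$ is at most $\delta$. For $\mu\in\{\mathsf B,P\}^7$, this follows from (C1). For $\mu\in\{P,P^*\}^7$, a disagreement requires that the left readings along $\ell$ and $\ell'$ differ, or that the right readings do. By (T3), the marginal distribution of the left outcomes is the same as in the experiment, and so is that of the right outcomes. The bound thus follows from two of the checks (C2).

Now begin with $E(\mathsf B\cdots\mathsf B,\ell_0)$. Change the modes from $\mathsf B$ to $P$ one at a time, and then from $P$ to $P^*$ one at a time. Before changing the mode at $i$, pass to a line that avoids $i$. At the end, return to $\ell_0$. The changes of mode have no effect, and each of the at most fifteen changes of line is covered by Eq.~\eqref{eq:lines}. The first and last terms of this sequence are
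\[
\sum_k\chi_k(P)B_j^k\qquad\text{and}\qquad L_j^P\otimes R_j^P,
\]
so their actions on $\omega_L\otimes\omega_R$ differ by at most $30\delta$ in norm. For $P=I$ both expressions equal $u$. Fourier inversion over $K$ gives the bound $\frac34\cdot30\,\delta\le23\,\delta$.
\end{proof}

\subsection{Rewiring the devices}

The checks constrain only those correlations that are perfect in quantum theory. We deal with the others by twirling, which can be done entirely by classical bookkeeping.

Attach to each block a classical \emph{key} $\kappa\in K$. From now on, $U_j$ and $V_j$ include their keys, a link test adds both keys to its outcome, and a $P$-reading is multiplied by $\chi_\kappa(P)$. We define the \emph{Pauli gate} $\hat\sigma_k$ to be the operation that adds $k$ to the key. A Pauli gate followed by a link or reading test just relabels the outcome of that test, exactly as $\sigma_k$ would in quantum theory.

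We use the sources in the form of three \emph{resources}:
\begin{enumerate}
\item $\omega_{\mathrm{GHZ}}$ is the left source, with keys drawn uniformly from those lists for which $\bigotimes_j\sigma_{\kappa_j}$ fixes $\ket{\mathrm{GHZ}}$ up to a phase.
\item $\omega_\Gamma$ consists of blocks 1 to 6 of the right source, with keys drawn in the same way for $\ket\Gamma$.
\item $\omega_W$ consists of blocks 7 to 10 of the right source, with zero keys.
\end{enumerate}
Each use of a resource takes a fresh copy of the source and discards the blocks not listed. Lemma~\ref{lem:cut} still holds for the resources, because keys $\kappa,\kappa'$ only replace $\Delta_j^k$ by $\Delta_j^{k+\kappa+\kappa'}$.

Define a Hermitian operator $\rho_W$ on four qubits by
\begin{equation}
\tr\big[\rho_W\,P_7^T\otimes\dots\otimes P_{10}^T\big]=(R_7^{P_7}\otimes\dots\otimes R_{10}^{P_{10}})\,\omega_W.
\end{equation}
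It has unit trace and bounded entries, but we do not know that it is positive.

An \textbf{assembly} is a finite linear combination of circuits made from resources, effects of link and reading tests, Pauli gates and discards. Every event of a finite adaptive protocol using these ingredients is an assembly. The \textbf{image} of an assembly is the linear map obtained by replacing each block by a qubit and substituting
\begin{gather*}
\omega_{\mathrm{GHZ}}\to\proj{\mathrm{GHZ}},\qquad\omega_\Gamma\to\proj\Gamma,\qquad\omega_W\to\rho_W,\qquad
\hat\sigma_k\to\sigma_k(\cdot)\sigma_k^\dagger,\\
B_j^k\to\langle\Phi_k|\cdot|\Phi_k\rangle,\qquad L_j^P\to\tr(P\,\cdot),\qquad R_j^P\to\tr(P^T\cdot).
\end{gather*}

\begin{lemma}\label{lem:closed}
An assembly with no inputs or outputs has the same value as its image up to $O(\delta)$, with a constant depending only on the assembly. Moreover, $\langle W|\rho_W|W\rangle=1+O(\delta)$.
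\end{lemma}

\begin{proof}
Consider one circuit of the assembly, and absorb its Pauli gates into the effects that follow them. Each link effect now acts directly on two resources. Replace the link effects, one at a time, by $\frac14\sum_P\chi_k(P)L_j^P\otimes R_j^P$. By Lemma~\ref{lem:cut} and Eq.~\eqref{eq:submult}, each replacement changes the value by $O(\delta)$. In the image the same replacement is exact, by Eq.~\eqref{eq:bell}.

What remains is a fixed polynomial in the correlators of readings on single resources, all of which lie in $[-1,1]$. It suffices to compare these with their images. For $\omega_W$ they agree by definition. For $\omega_{\mathrm{GHZ}}$ and $\omega_\Gamma$, consider the correlator for a Pauli string. If the string anticommutes with some stabilizer, the average over keys makes the correlator vanish, as it does in the image. Otherwise the string is a stabilizer up to sign. The keys then have no effect, and (C3) fixes the correlator to within $2\delta$.

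For the last claim, let $\Pi$ project onto the four-bit strings of weight one, and let $\ket{\Psi^-}$ be the singlet. Then
\begin{gather*}
I-\proj W=(I-\Pi)+\frac12\sum_{\text{pairs}}\proj{\Psi^-}\otimes\proj{00},\\
2\proj{\Psi^-}=\frac{I-X\otimes X}{2}+\frac{I-Y\otimes Y}{2}-\frac{I+Z\otimes Z}{2},
\end{gather*}
where the sum runs over the six pairs of qubits on which the singlet can be placed. Hence $1-\langle W|\rho_W|W\rangle$ is a fixed linear combination of probabilities of events that violate (C4).
\end{proof}

\subsection{A universal set of gates}

By the \textbf{elementary operations} we mean preparation of $\ket0$, the gates $H$, $S=\mathrm{diag}(1,i)$, CNOT and Toffoli, and destructive measurement of $Z$. We regard each as an instrument $g=(g_a)$.

\begin{lemma}\label{lem:gates}
There is a universal constant $\delta_1>0$ such that, if $\delta\le\delta_1$, then $\T$ has a frame with $\|s_P\|,\|d_P\|=O(1)$ and, for each elementary operation $g$, a test $F(g)$ with
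\begin{equation}\label{eq:gates}
\|F(g)_a-\lift{g_a}\|=O(\delta).
\end{equation}
Each $F(g)$ is a classically controlled circuit of sources and stations whose wiring does not depend on the theory or the model.
\end{lemma}

\begin{proof}
Take $Q=V_2$. We first construct, for each $g$, a protocol $\tilde g$ on copies of $Q$ whose \emph{image} is $g+O(\delta)$. This part of the argument is ordinary quantum mechanics.

\emph{Moving a qubit.} A qubit on $V_j$ can be moved to $U_{j'}$ for any $j'\ne j$. Apply the link test to $V_j$ and block $j$ of a fresh $\omega_{\mathrm{GHZ}}$, read the eight blocks other than $j$ and $j'$ in $X$, and apply a Pauli correction. A qubit on $U_1$ can be teleported to $V_2$ through a fresh $\omega_\Gamma$. Combining the two steps brings a qubit from any $V_j$ with $j\ne1$ to $Q$.

\emph{Clifford operations.} Pauli gates and Pauli measurements are available on $Q$ directly. Pauli eigenstates are obtained by reading block 1 of $\omega_\Gamma$ and correcting block 2. To apply $G$, move two qubits to $U_3$ and $U_4$, link them to a single fresh $\omega_\Gamma$, correct $V_5$ and $V_6$, and bring these back to $Q$. The corrections are Pauli gates because $G$ is a Clifford gate~\cite{GC}. Applying $G$ with $\ket+$ as its second input gives $H$, and then $\mathrm{CNOT}=G(H\otimes I)$.

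For a diagonal unitary $D$, one may apply CNOTs from the data qubits to the state $D\ket{+\cdots+}$ and measure the latter in $Z$. On outcome $y$, this applies $X^yDX^y$ to the data. Taking $D=S$, for which the required state is an eigenstate of $Y$, gives $S$ up to a correction by $Z$. We thus have all Clifford operations.

\emph{The Toffoli gate.} Now let $D=I-2\proj{000}$, which is Clifford-equivalent to the Toffoli gate, and let $\ket\theta=D\ket{+++}$. The correction $DX^yDX^y$ is a Clifford gate, since the difference between a cubic Boolean function and its translate is at most quadratic. It is therefore enough to produce $\ket\theta$.

There is a Clifford unitary taking $\ket W$ to $\ket\theta\ket1$. Apply CNOTs from the first three qubits to the fourth, and then from the third to the first two. This gives $\frac12(\ket{000}+\ket{100}+\ket{010}+\ket{111})\ket1$. Then apply $H$ to the third qubit and $X$ to each of the first three.

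Apply this unitary to $\rho_W$ and measure the fourth qubit. On outcome $0$, replace the other three by $\ket{11-}$, which is orthogonal to $\ket\theta$. Summing over the outcome, we obtain a Hermitian operator $\rho'$ of unit trace with $\langle\theta|\rho'|\theta\rangle=q$, where $q=\langle W|\rho_W|W\rangle$. Next apply the Clifford gate $DX^yD$ for a uniformly random $y\in\mathbb Z_2^3$. This removes all off-diagonal terms in the orthonormal basis $\{Z^z\ket\theta\}$. Finally apply a uniformly random invertible linear map of the three bits, using CNOTs. These maps commute with $D$, fix $\ket\theta$, and permute the other seven basis vectors transitively. The result is
\[
q\proj\theta+\frac{1-q}{7}\,(I-\proj\theta),
\]
which is $\proj\theta+O(\delta)$ by Lemma~\ref{lem:closed}. Positivity of $\rho_W$ has not been used. This completes the construction of the protocols $\tilde g$.

\emph{The frame.} We now work in $\T$. Let $r$ be the one-outcome test that moves a qubit from $Q$ to $U_1$. Let $e$ be $r$ followed by teleportation back to $Q$, so that
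\[
e=\sum_k\hat\sigma_k\,(B_1^k\otimes\id)(r\otimes\omega_\Gamma),
\]
with blocks 3 to 6 of $\omega_\Gamma$ discarded here and below. Put
\[
d_P^\circ=L_1^P\,r,\qquad s_P=\frac14\sum_k\chi_k(P)\,\hat\sigma_k\,(R_1^P\otimes\id)\,\omega_\Gamma.
\]
Up to a Pauli gate, the link test displayed in $e$ acts on two resources that are prepared inside $e$. Lemma~\ref{lem:cut} therefore applies to it whatever the input of $e$ may be, and gives
\begin{equation}\label{eq:e}
\Big\|e-\sum_Ps_Pd_P^\circ\Big\|=O(\delta).
\end{equation}

The images of $s_P$ and $d_P^\circ$ are $P/2$ and $\tr(P\,\cdot)$. By Lemma~\ref{lem:closed}, the matrix $M_{PP'}=d_P^\circ s_{P'}$ is within $O(\delta)$ of the identity. We choose $\delta_1$ so small that the same holds for its inverse. Since $d_I^\circ=u$, and $\sum_k\chi_k(P)=0$ for $P\ne I$, the first row of $M$ is exactly $(1,0,0,0)$, and so is that of $M^{-1}$. Hence
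\[
d_P=\sum_{P'}(M^{-1})_{PP'}\,d_{P'}^\circ
\]
satisfies Eq.~\eqref{eq:frame} exactly, and $\|d_P-d_P^\circ\|=O(\delta)$.

For $g$ with $n$ inputs and $m$ outputs, define $F(g)_a=e^{\otimes m}\,\tilde g_a\,e^{\otimes n}$. By Eq.~\eqref{eq:e}, this is within $O(\delta)$ of
\[
\sum_{P,P'}(d_P^\circ\,\tilde g_a\,s_{P'})\;s_Pd_{P'}.
\]
Each coefficient is an assembly with no inputs or outputs. By Lemma~\ref{lem:closed} it equals $2^{-n}\tr[Pg_a(P')]+O(\delta)$, which proves Eq.~\eqref{eq:gates}.
\end{proof}

\section{Proof of the threshold theorem}
\label{sec:threshold}

The gates of Lemma~\ref{lem:gates} have a fixed error, and this error need not be of a quantum kind. We now show that it can nevertheless be corrected.

An \emph{elementary circuit} is a fixed circuit of elementary operations and discards, whose outcomes may be processed classically at the end. We use two known facts about such circuits within quantum theory.

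\begin{quote}
\textbf{Universality}~\cite{Kitaev,ABO}. Every instrument on finitely many qubits is a limit of instruments implemented by elementary circuits.
\end{quote}

\begin{quote}
\textbf{Tolerance of one fault}~\cite{Shor,ABO}. There is an encoding of a qubit into a finite register, and for each elementary operation a \emph{gadget}, which is an elementary circuit on the corresponding registers and its own ancillas, with the following property. If every operation of a closed elementary circuit is replaced by its gadget, the distribution of the decoded outcomes is the original one. This remains true if any single elementary operation in the new circuit is replaced by an arbitrary instrument with the same inputs, outputs and outcome set.
\end{quote}

The second fact is one level of the scheme of Aharonov and Ben-Or, which needs no intermediate measurements. Error correction is included in the gadgets, and the measurement gadget measures every qubit of the register and decodes classically.

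\begin{lemma}\label{lem:square}
There are universal constants $C,C'\ge2$ such that, if $\T$ has a network model with error at most $\delta\le\delta_1$, then it has one with error at most $C\delta^2$. Each source and station of the new model is a fixed, classically controlled circuit of at most $C'$ sources and stations of the old one.
\end{lemma}

\begin{proof}
Every source and station of the quantum strategy is implemented exactly by an elementary circuit. For $\ket W$ this follows from its Clifford equivalence to $\ket\theta\ket1$, and everything else needs only Clifford operations. Replace each operation by its gadget. The resulting circuit still divides into independent sources and separate stations, and each station depends only on its own setting.

Now replace each qubit by $Q$, each elementary operation $g$ by $F(g)$, and each discard by $u$. This defines a new network model in $\T$, of bounded size.

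Fix a check and a list of settings consistent with it. The probability of failure is linear in the test at each location $v$ of the circuit. Write that test as $F(g_v)=\lift{g_v}+\eta_v$, where each component of $\eta_v$ has norm $O(\delta)$. Then the probability of failure is $\sum_J\pi(J)$, where $J$ ranges over sets of locations and $\pi(J)$ is the value obtained with $\eta_v$ at the locations in $J$ and $\lift{g_v}$ elsewhere.

Since $\lift{\cdot}$ preserves composition, $\pi(\emptyset)$ is the failure probability of the quantum strategy, which is zero.

Next, $\pi(\emptyset)+\pi(\{v\})$ is the value with $F(g_v)$ at $v$ and translated quantum operations everywhere else. By Eq.~\eqref{eq:sandwich}, it equals the value of the \emph{quantum} circuit with the maps $[F(g_v)_a]$ inserted at $v$. These maps preserve Hermiticity, and their sum preserves the trace by (T3) and $d_I=u$. Any such family is an affine combination of instruments, because mixing it with enough of the completely depolarizing instrument with uniform outcomes makes it completely positive. By tolerance of one fault, each instrument gives failure probability zero. Hence $\pi(\{v\})=0$.

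Finally, $\pi(J)=O(\delta^2)$ whenever $|J|\ge2$, by Eq.~\eqref{eq:submult}. The numbers of locations and of checks are universal constants, so the new error is $O(\delta^2)$.
\end{proof}

An expansion over sets of faults is also how general noise is treated within quantum theory~\cite{ABO,AGP}. It is available here because a lone fault, whatever its nature in $\T$, is seen by the surrounding gates only as a linear map on qubits.

We set
\begin{equation}
\delta_0=\min\{\delta_1,\,1/(2C)\}
\end{equation}
and state the two hypotheses of the main theorem.

\begin{quote}
PASS: The distribution $p$ over settings and outcomes gives every list of settings positive probability, satisfies the independences of Eq.~\eqref{eq:indep}, and has error less than $\delta_0$.
\end{quote}

\begin{quote}
EXPLAIN: The distribution $p$ has a faithful causal model in $\T$, on some finite DAG.
\end{quote}

\begin{theorem}\label{thm:main}
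For every theory $\T$ satisfying (T1)--(T5), the following are equivalent.
\begin{enumerate}
\item[(i)] Some distribution satisfies PASS and EXPLAIN.
\item[(ii)] $\T$ has a network model with error less than $\delta_0$.
\item[(iii)] $\T$ contains quantum theory in the limit.
\item[(iv)] For every finite DAG, every distribution arising from a finite-dimensional quantum causal model on that DAG is a limit of distributions arising from causal models in $\T$ on the same DAG.
\end{enumerate}
\end{theorem}

\begin{proof}
That (i) implies (ii) is Lemma~\ref{lem:network}.

Assume (ii). Applying Lemma~\ref{lem:square} $t$ times gives a network model with error at most
\begin{equation}\label{eq:decay}
\epsilon_t=C^{-1}(C\delta_0)^{2^t}\le\min\{\delta_0,\,2^{-2^t}\}.
\end{equation}
Lemma~\ref{lem:gates} then supplies a frame and gates $F_t(g)$ with error $O(\epsilon_t)$. Composing these gates proves condition (a) of Definition~\ref{def:contain} for every instrument implemented by an elementary circuit, where we insert $H^2$ on any idle wire. The frames have uniformly bounded norms, so for fixed $n$ and $m$ the linear maps $\Lambda\mapsto\lift\Lambda_t$ are uniformly bounded. Universality therefore gives (a) for all instruments.

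For (b), let $\Omega$ be the maximally entangled state of $n+n$ qubits, and let $E$ be a rank-one projector on $m+n$ qubits, regarded as an effect. For any test $(f_a)$ from $Q_t^{\otimes n}$ to $Q_t^{\otimes m}$, Eq.~\eqref{eq:sandwich} gives
\[
\tr\big[E\,([f_a]_t\otimes\id)(\Omega)\big]=\lift E_t\,(f_a\otimes\id)\,\lift\Omega_t.
\]
By (a), $\lift E_t$ and $\lift\Omega_t$ are within $o(1)$ of events of $\T$. This is uniform in $E$, by compactness and the uniform bound just noted. Since circuits of events have nonnegative probability, the Choi operator of $[f_a]_t$ is bounded below by $-o(1)$, uniformly in the test. The sum $\sum_a[f_a]_t$ preserves the trace exactly. Mixing in an $o(1)$ fraction of the completely depolarizing instrument thus yields an instrument. This proves (iii).

Assume (iii), and consider a finite-dimensional quantum causal model. We may embed its systems in qubits. Replace the instrument at each node by the approximating test from (a). By Eq.~\eqref{eq:submult}, the resulting probabilities converge to those of the circuit of translated instruments, which are the quantum probabilities. This proves (iv).

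Let $\mathcal G$ be the DAG of the experiment. It has a latent root for each source, an observed root for each setting, and an observed node for each outcome, whose parents are the setting and the two sources of that station. Assume (iv), and apply it to the quantum strategy on $\mathcal G$ with uniform settings. Conditioning the approximating models on the settings, by (T5), gives network models with arbitrarily small error. This proves (ii).

It remains to show that (ii) implies (i). Meek~\cite{Meek} proved that, for a DAG whose variables each take a fixed finite number of values, at least two, almost every choice of classical parameters is faithful. Take such a model on $\mathcal G$ with strictly positive parameters, and draw the settings as in that model. Let each source send its classical variable along with its state from (ii). Let each station independently use the classical response with probability $\lambda$, and the test from (ii) otherwise. The resulting distribution $p_\lambda$ satisfies PASS for small $\lambda$, and its entries are polynomials in $\lambda$. A conditional independence is a system of polynomial equations in these entries. If it is not a d-separation of $\mathcal G$, it fails at $\lambda=1$, and hence for all but finitely many $\lambda$. There are finitely many such relations, so the model is faithful for all sufficiently small $\lambda>0$.
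\end{proof}

Read in the contrapositive, the theorem is a Bell inequality.

\begin{corollary}\label{cor:bell}
Let $\T$ satisfy (T1)--(T5). Suppose that, on some DAG, some finite-dimensional quantum distribution cannot be approximated arbitrarily well in $\T$. Then
\begin{equation}\label{eq:inequality}
\delta\ge\delta_0
\end{equation}
for every network model in $\T$, and for every mixture of such models. Any causal model in $\T$ of data satisfying PASS is fine-tuned.
\end{corollary}

The statement about mixtures holds because $\delta$ is linear in $p(a|x)$. Classical randomness shared among all the sources and stations is therefore of no help. The corollary applies to classical theory~\cite{Bell}, to nonsignalling boxes~\cite{SB,WC} and to real quantum theory~\cite{Renou}. It applies with the same margin to a theory whose only known shortfall is tiny and occurs in an enormous network.

The construction is also efficient.

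\begin{theorem}\label{thm:comp}
There is a universal constant $c$ with the following property. Suppose that a network model in a theory satisfying (T1)--(T5) has error less than $\delta_0$. Then, for $0<\varepsilon\le1/2$, the outcome distribution of any closed elementary circuit with $N$ operations can be sampled to within total variation distance $\varepsilon$ using $O(N\log^c(N/\varepsilon))$ copies of the sources and stations of the model. The classical control takes time polynomial in $N$ and $\log(1/\varepsilon)$, and does not depend on the theory or the model.
\end{theorem}

\begin{proof}
Replace each operation $g$ by $F_t(g)$, and let each measurement write its outcome into a classical system. Every location is now a one-outcome test. It has norm at most one and differs from its ideal version by $O(\epsilon_t)$. Any set of outcomes is detected by a single effect on the classical systems. By Eq.~\eqref{eq:submult}, its probability differs from the quantum value by at most $(1+O(\epsilon_t))^N-1$. By Eq.~\eqref{eq:decay}, this is below $\varepsilon$ for some $t$ with $2^t=O(\log(N/\varepsilon))$. Each $F_t(g)$ is obtained by $t$ rounds of a fixed substitution and uses $O(C'^{\,t})$ of the original devices, so we may take $c=\log_2C'$. The classical control likewise grows by a bounded factor in each round.
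\end{proof}

In particular, independent copies of the devices solve every problem in BQP in polynomial time.

\section{Conclusions}

We draw two conclusions. The first concerns causal explanation. Wood and Spekkens showed that avoiding fine-tuning means giving up classical causal models. We have found that, given one further experiment performed to a fixed finite accuracy, any replacement satisfying (T1)--(T5) must contain quantum theory in the limit, with its complex amplitudes, tensor products and completely positive maps. Since Theorem~\ref{thm:main} is an equivalence, nothing stronger follows from its hypotheses. In particular, the theory may have other systems that are not quantum. What is excluded is that these help one to do anything nonquantum to the encoded qubits.

The second conclusion concerns computation. Anyone who accepts that devices in our layout violate Eq.~\eqref{eq:inequality}, but doubts that quantum computation can be scaled up, cannot rest the doubt on a different state space or a different probability rule. It must be directed at one of (T1)--(T5), most plausibly the assumption that devices can be reproduced independently and composed at will. That assumption is substantive, and our theorems say nothing about theories that deny it.

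We have not evaluated $\delta_0$, and the value given by our proof will be extremely small. This affects the size of the experiment more than the quality of its parts. Quantum hardware operating below an ordinary fault-tolerance threshold~\cite{ABO,AGP} can implement the sources and stations with error below $\delta_0$ after finitely many levels of encoding. It would nonetheless be valuable to find a test with a practical threshold, perhaps on a network as small as that of Ref.~\cite{QTC}.

Finally, Lemma~\ref{lem:network}, like the argument of Ref.~\cite{WS}, takes the observed independences to be exact. Local noise does not disturb them, but finite data can only confirm them approximately. A statistical version of that step would allow the causal structure and the theory to be inferred together from a finite sample.

\end{document}
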